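\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed,xcolor}
\definecolor{shadecolor}{gray}{0.9}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{On multiagent ski rental with reversible and stationary opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiagent ski-rental problem of Istrate, Bonchi\c{s} and Bogdan, agents pledge money towards a group license of price $B$. An agent that cannot predict the others has optimal competitive ratio $B+1$. We study how far this ratio falls when the others' total pledges are random and the agent's active time does not depend on their realization.

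If the totals form a time-reversible process, for instance an i.i.d.\ one, then \emph{pledging the rent paid so far} is $2$-competitive. If the process is only stationary, the same rule is $4$-competitive. Both guarantees hold in the sense of stochastic dominance. In that sense both are optimal (the second as $B\to\infty$), even for a randomized agent that knows the law of the process and its own active time. The factor $2$ is also optimal in expectation. For stationary processes and $B\ge4$, we place the optimal randomized ratio in expectation between $9/4$ and $e$.

For exchangeable totals we recover, up to an additive constant, the classical $(1+\lambda,1+1/\lambda)$ consistency-robustness tradeoff with \emph{both} predictors untrusted, provided that wrong predictions are independent of the realized pledges.
\end{abstract}

\section{Introduction}

Ski rental \cite{KMRS88} has become a standard test problem for algorithms with predictions. Its deterministic tradeoff between consistency and robustness is known exactly \cite{PSK18,GP19,ADJ20,WZ20}, and recent work treats predictions that are distributions over the length of the season \cite{CD26,KF26}. Istrate, Bonchi\c{s} and Bogdan \cite{IBB25,IBB24} brought the subject to multiagent settings. Their agents pledge money towards a group license, and each consults a \emph{self-predictor} and an \emph{others' predictor}. (A different, cooperative model with evenly split costs appears in \cite{WSB25}.) With two perfect predictors the optimal ratio is $1$. With a pessimal others' predictor it is $B+1$, however good the self-predictor is.

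Between these extremes, \cite{IBB25} offers experiments, which suggest that an imperfect others' predictor is tolerable when the others behave randomly. Its authors name the lack of an intermediate regime as their main limitation. \textbf{In this paper we analyze opponents that are random, with a law unknown to the agent.}

Rent-or-buy and stopping problems with changing prices have been studied before \cite{CGT20,MT23,LM22,CGZ25}. There the decision maker sees a price and then decides whether to pay it. A pledging agent never sees its price, that is, the amount the others leave uncovered. It names a sum in advance, and pays that whole sum if the license is bought. So it can lose by missing a cheap day and also by overpaying on one. This is the source of the bound $B+1$, and the reason those results do not apply.

\textbf{Our Contributions.} We ask the following questions.
\begin{shaded}
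\begin{itemize}[leftmargin=*]
\item[-] Which kinds of randomness in the others' behavior remove the barrier $B+1$, and what replaces it?
\item[-] Can predictors improve on the resulting ratios, and at what risk?
\end{itemize}
\end{shaded}
The answers depend on the symmetries in time of the others' behavior (Table~\ref{tab}). Throughout, the agent's active time is arbitrary but does not depend on the realized pledges. A ratio \emph{in distribution} refers to stochastic dominance, and implies the same ratio in expectation.
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] \textbf{For reversible opponents the optimal ratio is exactly $2$}, for every $B$. It is achieved by pledging the rent paid so far, and by no other predictionless algorithm. The lower bound holds for i.i.d.\ opponents, against randomized agents that know the law and their active time (Theorems~\ref{thm:rev} and~\ref{thm:iid}).
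\item[-] If reversible opponents may also withdraw up to $k$ dollars per day, where $0\le k\le B-1$, the optimal ratio is exactly $k+2$. At $k=B-1$ this gives the algorithm and the ratio of \cite{IBB25} (Theorem~\ref{thm:drift}).
\item[-] \textbf{For stationary opponents the optimal ratio in distribution tends to $4$} as $B\to\infty$. The same simple rule achieves $4$, and the lower bound again survives randomization and knowledge of the law and active time (Theorems~\ref{thm:stat} and~\ref{thm:four}). In expectation, the optimal randomized ratio is between $9/4$ and $e$ for $B\ge4$ (Theorem~\ref{thm:exp}).
\item[-] For exchangeable opponents, one algorithm is $(1+\lambda)$-competitive when the realized pledges and the active time are predicted correctly. Up to an additive constant it stays $(1+1/\lambda)$-competitive for every fixed value of \emph{both} predictions, and $(1+3/\lambda)$-competitive in expectation if wrong predictions may depend on the realized pledges (Theorem~\ref{thm:trade}). The tradeoff in \cite{IBB25} requires a perfect others' predictor.
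\end{itemize}
\end{shaded}

Several of our tools are borrowed. An adversary that picks a law from a class is the diffuse adversary of \cite{KP00}, and our ratio in distribution is the stochastic dominance ratio of \cite{ARS16}. Our basic rule extends the break-even rule of \cite{KMRS88}, and its analysis uses time reversal as in the duality lemma for random walks \cite[Ch.~XII]{Fel71}. The hard i.i.d.\ law is an equal-revenue distribution, familiar from auction theory. The constants $4$ and $e$, and geometric sequences with a random offset, come from online bidding \cite{CKNY08}. Trigonometric recurrences like ours occur in bounded linear search \cite{BDD15}. The lower bound for online bidding does not transfer directly, because a failed pledge costs nothing.

\textbf{Broader Impact.} Forecasting the other participants in a joint purchase may require information they prefer to keep private. Our results identify settings where an agent does well without collecting it.

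\textbf{Outline.} Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:rev} and~\ref{sec:stat} treat reversible and stationary opponents, and Section~\ref{sec:trade} adds untrusted predictors. Sections~\ref{sec:lim} and~\ref{sec:concl} discuss limitations and open problems. \textbf{Complete proofs are in the Supplemental Material.}

\begin{table}[ht]
\caption{Optimal ratios. The upper bounds use no predictions. The lower bounds hold for randomized agents that know the law and their active time.}
\label{tab}
\centering
\begin{tabular}{lccl}
\toprule
Law of the others' pledges & In distribution & In expectation & Reference\\
\midrule
i.i.d., or reversible & $2$ & $2$ & Thms.~\ref{thm:rev}, \ref{thm:iid}\\
drift at most $k\le B-1$ & $k+2$ & $k+2$ & Thm.~\ref{thm:drift}\\
stationary ($B\to\infty$) & $4-o(1)$ & in $[9/4,\,e]$ & Thms.~\ref{thm:stat}--\ref{thm:exp}\\
independent, or arbitrary & $B+1$ & $B+1$ & \cite{IBB25}, Obs.~\ref{obs:indep}\\
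\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

For random variables $X,Y$ we write $X\preceq Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for all real $x$. This relation is preserved by nondecreasing maps, and implies $\E X\le\E Y$.

For a sequence $p=(p_j)_{j\ge0}$, let $\sigma^sp=(p_{s+j})_{j\ge0}$. A random sequence $p$, or its law, is
\begin{itemize}[leftmargin=*]
\item[-] \emph{stationary} if $\sigma^1p$ has the same law as $p$;
\item[-] \emph{reversible} if $(p_0,\dots,p_m)$ has the same law as $(p_m,\dots,p_0)$ for every $m$;
\item[-] \emph{exchangeable} if its law is invariant under permutations of finitely many indices.
\end{itemize}
Each of the properties i.i.d., exchangeable, reversible, stationary implies the next.

\subsection{Multiagent ski rental with random opponents}

We recall the game of \cite{IBB25}. A group license costs an integer $B\ge2$. Every day, each active agent pledges an integer amount. If the pledges total at least $B$, each agent pays its pledge and the resource is free from then on. Otherwise the pledges are void and each active agent pays a rent of $1$. Agents learn only whether the purchase took place.

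Fix one agent. \textbf{We number days from $0$}, so our day $j$ is day $j+1$ of \cite{IBB25}. The \emph{price} $p_j\in\{0,\dots,B\}$ is the amount the others would leave uncovered on day $j$, if the license has not been bought earlier. This is defined for all $j$ and, given the feedback available, does not depend on our agent's pledges. A day with $p_j=0$ is \emph{free}.

\begin{definition}
The agent is active on the days $j<T$, where $T\in\{1,2,\dots\}\cup\{\infty\}$. A \emph{schedule} is a sequence of pledges $\theta=(\theta_j)_{j\ge0}$. With $\tau=\min\{j:p_j\le\theta_j\}$, its cost is
\[
\cost(\theta,p,T)=\begin{cases}\tau+\theta_\tau&\text{if }\tau<T,\\ T&\text{otherwise.}\end{cases}
\]
The offline optimum is $\OPT=\min(T,M(p))$, where $M(p)=\min_{j\ge0}(j+p_j)\le B$.
\end{definition}

Pledges lie in $\{0,\dots,B\}$. When a formula prescribes more than $B$ the agent pledges $B$, which leaves $\tau$ unchanged and cannot raise the cost.

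The adversary chooses $T$ and the law of $p$. An algorithm chooses a schedule, possibly using coins independent of $p$. It is \emph{predictionless} if it knows only $B$. It is \emph{informed} if it also knows $T$ and the law of $p$. Thus an informed algorithm has a perfect self-predictor and a perfect \emph{distributional} others' predictor. Informed algorithms are always allowed to randomize. Predictions of the realized prices appear only in Section~\ref{sec:trade}.

\begin{definition}
An algorithm is \emph{$c$-competitive in distribution} on a class of laws if $\cost\preceq c\cdot\OPT$ for every law in the class and every $T$. It is \emph{$c$-competitive in expectation} if $\E\,\cost\le c\cdot\E\,\OPT$ for every such law and $T$.
\end{definition}

The benchmark is that of \cite{IBB25}: it knows the realized prices and never overpays. We use no additive constant unless one is displayed.

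\section{Multiagent Ski Rental with Reversible Opponents}
\label{sec:rev}

Reversible laws allow strong dependence between days. For example, the prices are reversible if each opponent's pledge is a function of its own reversible Markov chain, the chains being independent and in steady state.

\subsection{No Predictions}

\begin{framed}
\begin{alg}[Pledge the rent paid so far]\label{alg:rent}
On day $j$, pledge $\theta_j=j$.
\end{alg}
\end{framed}

Let $\tau_1=\min\{j:p_j\le j\}$ be the day on which this rule would buy. The event $M(p)\le m$ says that the graph of the prices meets a certain triangle. The event $\tau_1\le m$ says that it meets the mirror image of that triangle. This gives an exact identity.

\begin{theorem}\label{thm:rev}
If $p$ is reversible, then $\tau_1$ and $M(p)$ have the same distribution. Consequently, Algorithm~\ref{alg:rent} is $2$-competitive in distribution on reversible laws.
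\end{theorem}

\subsection{Perfect Self-Predictions and Distributional Others' Predictions}

In classical ski rental, randomization beats the ratio $2$ and knowledge of $T$ gives ratio $1$. Here the two together do not help, even if the law is known. For $0\le b\le B$, let $H_b$ be the i.i.d.\ law with
\[
\Pr[p_j\le y]=\frac1{b+1-y}\qquad(y=0,\dots,b).
\]

\begin{theorem}\label{thm:iid}
The following hold for every $B\ge2$.
\begin{itemize}
\item[(a)] On $H_B$, every informed algorithm, even one that also sees all past prices, has
\[
\E\,\cost\ \ge\ 2\Bigl(1-\bigl(\tfrac B{B+1}\bigr)^T\Bigr)\,\E\,\OPT .
\]
\item[(b)] If a predictionless algorithm, possibly randomized, is $2$-competitive in expectation on i.i.d.\ laws, then almost surely $\theta_j=j$ for all $j\le B$.
\end{itemize}
\end{theorem}

\begin{observation}
One rational opponent can produce the hard law. Suppose it draws a fresh pledge $w$ each day, with $\Pr[w\ge x]=1/(x+1)$ for $0\le x\le B$. Then the prices follow $H_B$. The proof of Theorem~\ref{thm:iid} shows that for $T=\infty$ every schedule has expected cost exactly $B$. So two permanently active agents who both play this way are in a Nash equilibrium for expected cost.
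\end{observation}

\subsection{Opponents That Withdraw}

Opponents that become inactive push prices up. We say that $p$ has \emph{drift at most $k$} if it can be coupled with a reversible price sequence $\xi$ so that $\xi_j\le p_j\le\xi_j+kj$ for all $j$. The increases may be chosen adversarially, with knowledge of all of $\xi$.

\begin{theorem}\label{thm:drift}
Let $k\in\{0,\dots,B-1\}$. On laws of drift at most $k$, the schedule $\theta_j=(k+1)j$ is $(k+2)$-competitive in distribution. No informed algorithm has a smaller ratio on this class, even in expectation.
\end{theorem}

\begin{observation}\label{obs:indep}
For $k=B-1$ this schedule pledges $0$ and then $B$. It is $(B+1)$-competitive on every price sequence \cite[Theorem~1]{IBB25}. Our hard instance for this $k$ can be taken to have independent prices. So independence between days does not, by itself, improve on $B+1$.
\end{observation}

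\section{Multiagent Ski Rental with Stationary Opponents}
\label{sec:stat}

\subsection{The Ratio in Distribution}

Without reversibility we can translate the optimum's triangle but cannot reflect it. A translate fits inside a mirror image of twice the size, which costs another factor of $2$. The argument also applies to a fixed sequence observed from a random starting day.

\begin{theorem}\label{thm:stat}
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:rent} is $4$-competitive in distribution on stationary laws.
\item[(b)] Let $q$ be any fixed price sequence, and let $p=\sigma^sq$ with $s$ uniform in $\{0,\dots,W-1\}$. For every $T$, Algorithm~\ref{alg:rent} has $\E\,\cost\le4\,\E\,\OPT+B^2/(2W)$.
\end{itemize}
\end{theorem}

Our main lower bound shows that the constant in (a) is optimal as $B\to\infty$. It covers all schedules, including those whose pledges go up and down, and it does not rely on free days.

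\begin{theorem}\label{thm:four}
Let $n\ge3$ and $d\ge0$ be integers, and let $c_n=4\cos^2(\pi/n)$.
\begin{itemize}
\item[(a)] If $B\ge(d+1)2^{n+5}$, there is a stationary law without free days on which, for each $T\ge B$, no informed algorithm achieves $\cost\preceq c_n(\OPT+d)$.
\item[(b)] If $B<2^{n-4}$, a deterministic predictionless algorithm achieves $\cost\preceq c_n(\OPT+1)$ for every stationary law and every $T$.
\end{itemize}
Hence, for fixed $d\ge1$, the infimum of the $c$ for which $\cost\preceq c(\OPT+d)$ can be guaranteed on stationary laws is
\[
4-\frac{4\pi^2}{(\log_2B)^2}+O\Bigl(\frac1{(\log B)^3}\Bigr),
\]
for predictionless and for informed algorithms alike.
\end{theorem}

\subsection{The Ratio in Expectation}

If only the mean matters, the ratio $4$ can be beaten by an algorithm that randomizes and sometimes lowers its pledge. The ratio $2$ stays out of reach, so losing reversibility has a cost under both measures.

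\begin{theorem}\label{thm:exp}
The following hold for the ratio in expectation on stationary laws.
\begin{itemize}
\item[(a)] A randomized predictionless algorithm is $e$-competitive.
\item[(b)] If $B\ge4$, no informed algorithm is better than $9/4$-competitive.
\item[(c)] Every deterministic predictionless algorithm with nondecreasing pledges has ratio at least $4-O(1/\log B)$.
\end{itemize}
\end{theorem}

\section{Trading off Consistency for Robustness with Two Untrusted Predictors}
\label{sec:trade}

By Theorem~\ref{thm:iid}, beating the ratio $2$ requires information about the realized prices. As in \cite{IBB25}, we now give the agent a predicted price sequence $\widehat p$ and a predicted active time $\widehat T$. The agent uses them only to choose how fast its pledge grows. For $a>0$ define the nondecreasing schedule
\[
\theta^a_j=\begin{cases}\lfloor aj\rfloor&\text{if }a\le1,\\ \lceil a(j+1)\rceil-1&\text{if }a\ge1.\end{cases}
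\]
At $a=1$ both formulas give Algorithm~\ref{alg:rent}.

\begin{framed}
\begin{alg}[Parameter $0<\lambda\le1$]\label{alg:slope}
Choose $a\in[\lambda,1/\lambda]$ minimizing $\cost(\theta^a,\widehat p,\widehat T)$, breaking ties by a fixed rule. Follow $\theta^a$.
\end{alg}
\end{framed}

\begin{theorem}\label{thm:trade}
For every exchangeable law and every $T$, Algorithm~\ref{alg:slope} satisfies the following.
\begin{itemize}
\item[(a)] If $\widehat p=p$ and $\widehat T=T$, then $\cost\preceq(1+\lambda)\OPT$.
\item[(b)] If $(\widehat p,\widehat T)$ is independent of $p$, in particular if it is any fixed pair, then $\cost\preceq(1+1/\lambda)(\OPT+1)$.
\item[(c)] If $(\widehat p,\widehat T)$ depends arbitrarily on $p$, then $\E\,\cost\le(1+3/\lambda)(\E\,\OPT+1)$. For i.i.d.\ laws and $\lambda\le1/4$, the factor improves to $1/\lambda+O(\log(1/\lambda))$.
\end{itemize}
\end{theorem}

\begin{observation}
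Constant prices are exchangeable, so the known deterministic lower bound \cite{GP19,ADJ20,WZ20} applies to the pair (a), (b). We recall the argument. On $p=\widehat p=(B,B,\dots)$ with $\widehat T=\infty$, a deterministic algorithm satisfying (a) buys on some day $j\le\lambda B$. If in fact $T=j+1$, it pays $j+B$ while $\OPT\le j+1$. So the factor $1+1/\lambda$ in (b) cannot be lowered for all $B$, with any additive constant independent of $B$. In this sense, distrusting the second predictor does not worsen the tradeoff.
\end{observation}

\section{Limitations of our results}
\label{sec:lim}

We do not determine the optimal ratio in expectation for stationary laws. The lower bound $9/4$ uses small prices and free days, so it says nothing once additive constants are allowed. The law in Theorem~\ref{thm:four}(a) is a very uneven mixture of periodic sequences, and that theorem concerns stochastic dominance only.

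Our upper bounds require that $T$ not depend on the realized prices. Lasting departures of opponents are covered only through the drift bound of Theorem~\ref{thm:drift}, which the algorithm must know, and through the averaging in Theorem~\ref{thm:stat}(b). Finally, the exact tradeoff in Theorem~\ref{thm:trade} needs exchangeable prices, and wrong predictions that are independent of them.

\section{Conclusions and Further Directions}
\label{sec:concl}

The barrier $B+1$ relies on opponents whose behavior is timed to the agent's first day. Invariance under shifts of time lowers the optimal ratio in distribution to about $4$, and invariance under reversal lowers it to $2$. One predictionless rule meets both bounds, and knowing the law and the active time improves neither constant.

The first open problem is to close the gap between $9/4$ and $e$. A second is to find the consistency-robustness frontier for reversible and stationary laws. It would also be interesting to know which other online games admit a time-reversal identity like Theorem~\ref{thm:rev}.

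\appendix
\section{Supplemental Material. Proofs}

We write $M=M(p)$ and use three elementary facts.
\begin{itemize}
\item[(F1)] If $f$ is nondecreasing and $\Pr[X>f(m)]\le\Pr[M>m]$ for all integers $m\ge0$, then $X\preceq f(M)$. Indeed, given $x\ge f(0)$, take the largest $m\le B$ with $f(m)\le x$. Then $\Pr[X>x]\le\Pr[M>m]=\Pr[f(M)>x]$. For $x<f(0)$ there is nothing to prove.
\item[(F2)] If $\theta_j\le aj$ for all $j$, then $\cost\le(1+a)\min(\tau,T)$.
\item[(F3)] A periodic sequence with a uniformly random shift is stationary. A mixture of stationary laws is stationary.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rev}}

For every integer $m\ge0$, reversibility gives
\begin{align*}
\Pr[M>m]&=\Pr[p_j>m-j\text{ for }0\le j\le m]\\
&=\Pr[p_{m-j}>m-j\text{ for }0\le j\le m]=\Pr[\tau_1>m].
\end{align*}
So $\min(\tau_1,T)$ has the same law as $\OPT$. By (F2), $\cost\le2\min(\tau_1,T)$. \qed

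\subsection{Proof of Theorem~\ref{thm:iid}}

Under $H_b$, for $0\le m\le b$,
\[
\Pr[M>m]=\prod_{y=0}^m\frac{b-y}{b+1-y}=\frac{b-m}{b+1}.
\]
So $M$ is uniform on $\{0,\dots,b\}$, and $\E\,\OPT\le b/2$.

Let $\Phi$ be the money the agent has paid so far, plus $b$ if the license has not been bought yet. Initially $\Phi=b$. Condition on the algorithm's coins and on past prices, and suppose that the license is still unbought and the agent pledges $y$. If $y\le b$, the expected change in $\Phi$ is
\[
\frac1{b+1-y}\,(y-b)+\frac{b-y}{b+1-y}\cdot1=0 .
\]
If $y>b$, the purchase is certain and $\Phi$ grows by $y-b$. Hence, for finite $T$,
\begin{equation}\label{eq:pot}
\E\,\cost=b\Pr[\tau<T]+\E\bigl[\max(\theta_\tau-b,0)\,\mathbf 1_{\tau<T}\bigr].
\end{equation}
Each day is free with probability $1/(b+1)$, so $\Pr[\tau\ge T]\le(b/(b+1))^T$. By monotone convergence, \eqref{eq:pot} also holds for $T=\infty$. Taking $b=B$ proves (a).

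For (b), take $T=\infty$ and any $b\in\{0,\dots,B\}$. Ratio $2$ on $H_b$ requires $\E\,\cost\le b$. By \eqref{eq:pot}, $\theta_\tau\le b$ almost surely. Under $H_b$, each pledge smaller than $b$ fails with probability at least $1/2$. So the first pledge of size at least $b$ in a schedule, if there is one, is reached with positive probability. Therefore it almost surely equals $b$.

The distribution of the schedule does not depend on $b$, so almost surely this holds for all $b$ at once. Thus $\theta_0=0$, and $\max_{i\le j}\theta_i$ grows by at most $1$ per day. Now take the constant prices $p_j=B$, which are i.i.d. The cost is $\tau+B$ with $\tau\ge B$, and $\OPT=B$. Ratio $2$ forces $\tau=B$ almost surely. The running maximum then grows by exactly $1$ on each of the days $1,\dots,B$, so $\theta_j=j$ for $j\le B$. \qed

\subsection{Proof of Theorem~\ref{thm:drift} and Observation~\ref{obs:indep}}

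If $\xi_j\le j$ then $p_j\le(k+1)j$. So the schedule has $\tau\le\tau_1(\xi)$. By (F2), Theorem~\ref{thm:rev} and $\xi\le p$,
\[
\cost\le(k+2)\min(\tau_1(\xi),T)\preceq(k+2)\min(M(\xi),T)\le(k+2)\OPT .
\]

For the lower bound, let $p_0=1$ with probability $1/(k+2)$ and $p_0=0$ otherwise. Put $p_j=\min(B,p_0+kj)$. The constant sequence $\xi_j=p_0$ shows that the drift is at most $k$. We have $\E\,\OPT=1/(k+2)$.

Let $T\ge k+2$. A schedule with $\theta_0\ge1$ always pays at least $1$. A schedule with $\theta_0=0$ pays at least $k+2$ when $p_0=1$, since it rents on day $0$ and all later prices are at least $k+1$. So every schedule has expected cost at least $1=(k+2)\,\E\,\OPT$, and the same follows for random schedules.

When $p_0=0$, later prices affect neither the cost nor $\OPT$. For $k=B-1$ we may therefore set $p_j=B$ for all $j\ge1$, which makes the prices independent. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

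If $\tau_1>2m$, then $p_{m+i}>m+i\ge m-i$ for $0\le i\le m$. So for every sequence $p$ and every integer $m\ge0$,
\begin{equation}\label{eq:shift}
\tau_1(p)>2m\quad\Longrightarrow\quad M(\sigma^mp)>m .
\end{equation}

(a) By stationarity and (F1), $\tau_1\preceq2M$. Hence $\cost\le2\min(\tau_1,T)\preceq2\min(2M,T)\le4\,\OPT$.

(b) Exactly $\lceil\tau_1/2\rceil$ integers $m\ge0$ satisfy $2m<\tau_1$. All of them are below $B/2$, since $\tau_1\le B$. By \eqref{eq:shift}, the cost on $\sigma^sq$ is at most
\[
2\min(\tau_1,T)\le4\sum_{0\le m<\min(T,B/2)}\mathbf 1[M(\sigma^{s+m}q)>m].
\]
Moving a window by $m$ positions brings in at most $m$ new terms, so
\[
\sum_{s=0}^{W-1}\mathbf 1[M(\sigma^{s+m}q)>m]\le m+\sum_{s=0}^{W-1}\mathbf 1[M(\sigma^sq)>m].
\]
The optimum on $\sigma^sq$ equals $\sum_{0\le m<T}\mathbf 1[M(\sigma^sq)>m]$, and $4\sum_{0\le m<B/2}m\le B^2/2$. Summing over $s$ and dividing by $W$ gives the claim. \qed

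\subsection{Proof of Theorem~\ref{thm:four}(a)}
\label{app:four}

Let $\varphi=\pi/n$, $\rho=2\cos\varphi$ and $c=c_n=\rho^2<4$. Define
\[
u_k=\rho^k\,\frac{\sin((k+1)\varphi)}{\sin\varphi}\qquad(0\le k\le n-1).
\]
Then $u_0=1$, $u_1=c$ and $u_{k+1}=c(u_k-u_{k-1})$. Also $u_k>0$ for $k\le n-2$, and $u_{n-1}=0$. The recurrence and the inequality $|\sin r\varphi|\le r\sin\varphi$ for integers $r\ge1$ give
\begin{equation}\label{eq:u}
u_0\le u_1\le\dots\le u_{n-3}=u_{n-2}=\rho^{n-2},\qquad u_k\le(k+1)\rho^k .
\end{equation}

Put $D=d+1$ and $N=D2^{n+2}+1$. Then $4(N+d)\le D2^{n+5}\le B\le T$. For integers $m,j$ with $1\le m\le j+1\le N$, let $R_{m,j}$ be the sequence of period $j+1$ that repeats the block
\[
(\underbrace{m,\dots,m}_{j+1-m},\ \underbrace{B,\dots,B}_{m-1},\ 1).
\]
Every position either has price $m$ or is at most $m-1$ days before a price $1$. So \emph{every shift} of $R_{m,j}$ has $\OPT\le m$.

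We first show that each schedule does badly on one of these sequences. We then combine them into a single law.

\begin{lemma}\label{lem:det}
For every schedule $\theta$ there is a pair $(m,j)$ with $\cost(\theta,R_{m,j},T)>c(m+d)$.
\end{lemma}

\begin{proof}
Suppose not. We claim that for all integers $0\le j<N$ and $m\ge1$,
\begin{equation}\label{eq:star}
\theta_i<m\ \text{ for all }0\le i\le j-m\quad\Longrightarrow\quad j+\theta_j\le c(m+d).
\end{equation}
First let $m\le j+1$, and run $\theta$ on $R_{m,j}$. By the hypothesis in \eqref{eq:star}, it does not buy on days $0,\dots,j-m$. It does not buy at price $B$, because its cost is at most $c(m+d)<B$. So it reaches day $j$, whose price is $1$. If $\theta_j\ge1$ its cost is $j+\theta_j$. If $\theta_j=0$ its cost is at least $j=j+\theta_j$. This proves \eqref{eq:star} for $m\le j+1$. For $m=j+1$ the hypothesis is empty, so the conclusion holds for all larger $m$ as well.

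We now apply \eqref{eq:star} repeatedly. The idea is that an upper bound on the pledges lets the adversary reach day $j$ with a smaller $m$, which yields a better upper bound.

Let $x_k=u_{k+1}/u_k$ for $0\le k\le n-2$. Then $x_0=c$ and $x_{n-2}=0$. For $k\le n-3$ we have $x_k\ge1$ and $x_{k+1}=c(1-1/x_k)$. Let $\delta_0=cD$ and $\delta_{k+1}=(c/x_k)\delta_k+cD$. We prove by induction on $k\le n-2$ that
\begin{equation}\label{eq:ind}
j+\theta_j\le x_kj+\delta_k\qquad\text{for all }0\le j<N .
\end{equation}
For $k=0$, use \eqref{eq:star} with $m=j+1$. Assume \eqref{eq:ind} for some $k\le n-3$. Fix $j$ and set
\[
m=\Bigl\lfloor\frac{(x_k-1)j+\delta_k}{x_k}\Bigr\rfloor+1 .
\]
Then $x_km>(x_k-1)j+\delta_k$. For $0\le i\le j-m$ it follows that
\[
\theta_i\le(x_k-1)i+\delta_k\le(x_k-1)(j-m)+\delta_k<m .
\]
So \eqref{eq:star} gives $j+\theta_j\le c(m+d)\le x_{k+1}j+\delta_{k+1}$, which completes the induction.

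Taking $k=n-2$ and $j=N-1$ in \eqref{eq:ind} gives $D2^{n+2}\le\delta_{n-2}$. On the other hand, unrolling the recurrence for $\delta_k$ and using \eqref{eq:u},
\[
\delta_{n-2}=cD\sum_{k=0}^{n-2}c^{\,n-2-k}\frac{u_k}{u_{n-2}}
\le cD\sum_{k=0}^{n-2}(k+1)\rho^{\,n-2-k}
<4D\,2^{n-2}\sum_{k\ge0}\frac{k+1}{2^k}=D2^{n+2}.
\]
This is a contradiction.
\end{proof}

Let $\varepsilon=N^{-6}$. Draw a pair $(m,j)$ with probability $\varepsilon^m/Z$, where $Z$ is the normalizing constant, and let $p$ be a uniformly random shift of $R_{m,j}$. This law is stationary by (F3), and it has no free days. There are at most $N^2$ pairs.

Suppose an informed algorithm achieves $\cost\preceq c(\OPT+d)$. Let $\pi_{m,j}$ be the probability, over its coins, that its schedule costs more than $c(m+d)$ on $R_{m,j}$. The pair $(m,j)$ with shift $0$ is drawn with probability at least $\varepsilon^m/(ZN)$, independently of the coins. The event $\OPT>m$ requires a pair $(m',j')$ with $m'>m$. Therefore
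\[
\frac{\varepsilon^m}{ZN}\,\pi_{m,j}\le\Pr[\cost>c(m+d)]\le\Pr[\OPT>m]\le\frac{N^2\varepsilon^{m+1}}Z .
\]
So $\pi_{m,j}\le N^{-3}$ and $\sum_{m,j}\pi_{m,j}\le1/N<1$. But Lemma~\ref{lem:det} gives $\sum_{m,j}\pi_{m,j}\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:four}(b)}

Let $1=\ell_0\le\ell_1\le\dots$ be integers, one of which exceeds $B$. The \emph{staged schedule} with these lengths runs stages $0,1,\dots$ consecutively. Stage $i$ lasts $\ell_i$ days and pledges $\ell_i-1,\ell_i-2,\dots,0$. For $0\le k\le B$ put
\[
i(k)=\min\{i:\ell_i>k\},\qquad g(k)=\ell_1+\dots+\ell_{i(k)} .
\]
In particular $g(0)=0$. The next lemma reduces our problem to online bidding.

\begin{lemma}\label{lem:stage}
For every stationary law and every $T$, the staged schedule has $\cost\preceq g(\OPT)$.
\end{lemma}

\begin{proof}
Let $s_i$ be the first day of stage $i$. Its last day is $S_i=s_i+\ell_i-1=\ell_1+\dots+\ell_i$, and $j+\theta_j\le S_i$ for all $j\le S_i$. Call stage $i$ \emph{good} if $\min(T,M(\sigma^{s_i}p))<\ell_i$.

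If stage $i$ is good, then either $T\le S_i$, or $p_{s_i+r}\le\ell_i-1-r$ for some $r<\ell_i$, in which case $\tau\le S_i$. Either way $\min(\tau,T)\le S_i$, so the cost is at most $S_i$. Hence $\cost\le S_I$, where $I$ is the first good stage. By stationarity,
\[
\Pr[I>i]\le\Pr[\text{stage $i$ is not good}]=\Pr[\OPT\ge\ell_i]=\Pr[i(\OPT)>i].
\]
So $I\preceq i(\OPT)$, and $S_I\preceq g(\OPT)$.
\end{proof}

Use the notation of Section~\ref{app:four}. Take $\ell_i=\lfloor u_i\rfloor$ for $i\le n-3$, and $\ell_i=\ell_{n-3}$ afterwards. By $\cos\varphi\ge1-\varphi^2/2$, Bernoulli's inequality and $(n-2)/n^2\le1/8$,
\[
u_{n-3}=(2\cos\varphi)^{n-2}\ge2^{n-2}\Bigl(1-\frac{\pi^2}{16}\Bigr)\ge2^{n-4}\ge B+1 .
\]
So $\ell_{n-3}>B$. If $i=i(k)\ge1$, then $\lfloor u_{i-1}\rfloor\le k$. The recurrence for $u$ telescopes, giving
\[
g(k)\le u_1+\dots+u_i=c\,u_{i-1}\le c(k+1).
\]
Lemma~\ref{lem:stage} now proves (b).

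For fixed $d\ge1$, parts (a) and (b) place the optimal factor between two numbers $c_n$ with $n=\log_2B+O(1)$. The last statement of the theorem follows from $c_n=4-4\pi^2/n^2+O(n^{-4})$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

\textbf{Part (a).} Draw $U$ uniformly from $[0,1)$. For $i\ge1$ let $y_i=\frac32e^{i-1+U}$ and $\ell_i=\lfloor y_i+\frac12\rfloor$, and use the staged schedule with $\ell_0=1$. By Lemma~\ref{lem:stage}, applied for each value of $U$, it suffices to show that $\E\,g(k)\le ek$ for every integer $k\ge1$.

An index $i\ge1$ contributes to $g(k)$ exactly when $\ell_{i-1}\le k$. This is equivalent to $y_i<Y$, where $Y=e(k+\frac12)$; for $i=1$ both conditions always hold. Each $y_i$ has density $1/y$ on its range, and these ranges partition $[\frac32,\infty)$. So
\[
\E\,g(k)=\int_{3/2}^Y\frac{\lfloor y+\frac12\rfloor}y\,dy=Y-\frac32+\int_{3/2}^Y\frac{\psi'(y)}y\,dy,
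\qquad\psi(y)=\int_{3/2}^y\bigl(\lfloor x+\tfrac12\rfloor-x\bigr)\,dx .
\]
We have $0\le\psi\le\frac18$. Integrating by parts, the integral of $\psi'(y)/y$ equals $\psi(Y)/Y+\int_{3/2}^Y\psi(y)y^{-2}dy$, which is at most $\frac18\cdot\frac23=\frac1{12}$. Hence $\E\,g(k)\le ek+\frac e2-\frac{17}{12}<ek$.

\medskip
\textbf{Part (b).} Let $T\ge5$. Consider the five periodic sequences with blocks
\[
(1),\qquad(2),\qquad(1,B,0),\qquad(1,B),\qquad(0).
\]
Give each shift of these sequences weight $3,3,2,1,36$ respectively. After normalization this is a stationary law. The values of $\OPT$, summed over the shifts of each sequence, are $1,2,2,3,0$. Their weighted total is $16$. We show that every schedule has weighted total cost at least $36$.

If $\theta_0\ge1$, the last sequence alone contributes $36$. So let $\theta_0=0$, and put $a=\min(\theta_1,2)$ and $b=\min(\theta_2,2)$. A run that buys at price $B$, or never buys, costs at least $5$. The costs $C_1,\dots,C_4$ on the first four sequences, summed over shifts, therefore satisfy the following.
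\begin{itemize}[leftmargin=*]
\item[-] $C_1\ge1+a$ if $a\ge1$; $C_1\ge2+b$ if $a=0<b$; and $C_1\ge4$ if $a=b=0$.
\item[-] $C_2\ge3$ if $a=2$; $C_2\ge4$ if $a<2=b$; and $C_2\ge5$ otherwise.
\item[-] $C_3\ge(1+a)+(2+b)$, from the shifts that start with $B$ and with $1$.
\item[-] In $C_4$, the shift that starts with $B$ costs at least $1+a$ if $a\ge1$, and at least $4$ otherwise. The shift that starts with $1$ costs at least $2+b$ if $b\ge1$, and at least $5$ otherwise.
\end{itemize}
The resulting lower bounds on $3C_1+3C_2+2C_3+C_4$ are
\[
\begin{array}{c|ccc}
 & b=0 & b=1 & b=2\\\hline
a=0 & 42 & 39 & 42\\
a=1 & 36 & 36 & 36\\
a=2 & 36 & 36 & 39
\end{array}
\]
So every schedule, and hence every random schedule, has ratio at least $36/16=9/4$.

\medskip
\textbf{Part (c).} Let $\theta$ be nondecreasing with ratio $c\le4$, and take $T=\infty$. The constant sequences $0$ and $B$ show that $\theta_0=0$ and that there is a first day $j_0$ with $\theta_{j_0}=B$. For $2\le L\le j_0+1$, consider the periodic sequence with block
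\[
(0,\ \theta_0+1,\ \theta_1+1,\ \dots,\ \theta_{L-2}+1).
\]
Under a shift $s\in\{1,\dots,L-1\}$, each day $j<L-s$ has price $\theta_{s+j-1}+1>\theta_j$, and day $L-s$ is free. The shift $0$ costs nothing. Summed over shifts, the cost equals $A(L)$ and the optimum is at most $V(L)$, where
\[
A(L)=\sum_{j=1}^{L-1}(j+\theta_j),\qquad V(L)=\sum_{s=1}^{L-1}\min(\theta_{s-1}+1,\,L-s).
\]
Thus $A(L)\le cV(L)$. At $L=j_0+1$ this gives $B\le2L^2$, so $j_0+1\ge\sqrt{B/2}$.

In $V(2L-2)$, bound the minimum by its first argument for $s<L$ and by its second for $s\ge L$. This gives
\[
V(2L-2)\le\sum_{j=0}^{L-2}\theta_j+\frac{L(L-1)}2\le A(L)\le cV(L).
\]
Let $L_k=2^k+2$, so that $L_{k+1}=2L_k-2$ and $V(L_0)\le2$. Whenever $L_k\le j_0+1$, we obtain $4^k/2\le A(L_k)\le2c^{k+1}$, that is, $c\ge4^{1-2/(k+1)}$. We may take $k=\frac12\log_2B-O(1)$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}

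By exchangeability, for any distinct days $j_0,\dots,j_m$,
\begin{equation}\label{eq:exch}
\Pr[p_{j_y}>y\text{ for }0\le y\le m]=\Pr[M>m].
\end{equation}
Let $\tau_a$ be the value of $\tau$ for the schedule $\theta^a$.

\medskip
\textbf{Part (a).} Let $X=\min_{a\in[\lambda,1/\lambda]}\cost(\theta^a,p,\infty)$. Fix an integer $m\ge0$. For $0\le y\le m$ let
\[
I_y=\bigl\{j\in\mathbb Z:\ \lfloor\lambda y\rfloor\le j\le\min(m,\ m+\lfloor\lambda m\rfloor-y)\bigr\}.
\]
Since $\lfloor\lambda y\rfloor\le\min(y,\lfloor\lambda m\rfloor)$, we have $|I_y|\ge m-y+1$. So we can pick distinct days $j_y\in I_y$ greedily, in the order $y=m,m-1,\dots,0$.

Suppose that $p_j\le y$ for some $y$ and $j=j_y$. As $a$ ranges over $[\lambda,1/\lambda]$, the formula for $\theta^a_j$ takes every integer value from $\lfloor\lambda j\rfloor$ to $\lceil(j+1)/\lambda\rceil-1$. The latter is at least $y$, because $j+1>\lambda y$. So some $a$ gives $\theta^a_j=\max(y,\lfloor\lambda j\rfloor)$. This schedule is nondecreasing and buys by day $j$, so
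\[
X\le j+\max(y,\lfloor\lambda j\rfloor)\le(1+\lambda)m .
\]
By \eqref{eq:exch} and (F1), $X\preceq(1+\lambda)M$.

The cost of a schedule is nondecreasing in $T$, and $\theta^\lambda$ costs at most $(1+\lambda)T$ by (F2). With correct predictions, Algorithm~\ref{alg:slope} therefore pays at most $\min(X,(1+\lambda)T)\preceq(1+\lambda)\OPT$.

\medskip
\textbf{Part (b).} Conditioning on the predictions, we may treat $a$ as fixed. If $1\le a\le1/\lambda$, then $j\le\theta^a_j\le a(j+1)$ before capping at $B$. So $\tau_a\le\tau_1$ and
\begin{equation}\label{eq:steep}
\cost(\theta^a,p,T)\le(1+1/\lambda)\bigl(\min(\tau_1,T)+1\bigr).
\end{equation}
By Theorem~\ref{thm:rev}, $\min(\tau_1,T)$ has the law of $\OPT$, which settles this case.

If $\lambda\le a\le1$, the days $j_y=\lceil y/a\rceil$ are distinct, and $p_{j_y}\le y$ implies $\tau_a\le j_y$. By \eqref{eq:exch} and (F1), $\tau_a\preceq\lceil M/a\rceil$. Hence
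\begin{equation}\label{eq:flat}
\min(\tau_a,T)\preceq\OPT/a+1 .
\end{equation}
By (F2), $\cost\preceq(1+a)(\OPT/a+1)\le(1+1/\lambda)(\OPT+1)$.

\medskip
\textbf{Part (c).} For $\lambda\le a\le1$ we have $\tau_a\le\tau_\lambda$, so the cost is at most $2\min(\tau_\lambda,T)$. Together with \eqref{eq:steep} this gives, on every realization and for every choice of $a$,
\[
\cost\le(1+1/\lambda)\bigl(\min(\tau_1,T)+1\bigr)+2\min(\tau_\lambda,T).
\]
Taking expectations, and using Theorem~\ref{thm:rev} and \eqref{eq:flat} with $a=\lambda$, gives the factor $1+3/\lambda$.

Now let $p$ be i.i.d.\ and $\lambda\le1/4$. Put $R=1/\lambda+2$ and $h=\lfloor1/(2\lambda)\rfloor\ge2$. Fix an integer $m\ge0$, and let $G=\Pr[M>m]$. The cost is at most $R(\tau_1+1)$ if $a\ge1$, at most $2\tau_{2\lambda}$ if $2\lambda\le a\le1$, and at most $(1+2\lambda)\tau_\lambda$ if $\lambda\le a\le2\lambda$. So a cost above $R(m+1)$ requires
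\[
\tau_1>m,\qquad\text{or}\qquad\tau_{2\lambda}>\frac{m+1}{2\lambda},\qquad\text{or}\qquad\tau_\lambda>\frac{m+1}\lambda .
\]
The first event has probability $G$. For $a\in\{\lambda,2\lambda\}$, each value $y\le m$ equals $\lfloor aj\rfloor$ on at least $h$ days $j<(m+1)/a$. By independence, each of the other two events has probability at most $\prod_{y=0}^m\Pr[p_0>y]^h=G^h$. Hence
\[
\Pr[\cost>R(m+1)]\le\min(1,\,G+2G^h)\le\kappa G,\qquad\kappa=\max\bigl(1+2/h,\ h^{1/(h-1)}\bigr).
\]
For the last inequality, use $G+2G^h$ when $G\le h^{-1/(h-1)}$, and use $1$ otherwise.

If $m<T$, then $G=\Pr[\OPT>m]$. If $m\ge T$, the cost never exceeds $R(m+1)$, by \eqref{eq:steep} and (F2). Summing over $m$,
\[
\E\,\cost\le R\Bigl(1+\sum_{m\ge0}\Pr[\cost>R(m+1)]\Bigr)\le R\kappa\,(\E\,\OPT+1).
\]
Finally, $\kappa=1+O(h^{-1}\log h)$, so $R\kappa=1/\lambda+O(\log(1/\lambda))$. \qed

\end{document}
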